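# A Short Proof of Ergodic Convergence of the Interior Projected-Like Subgradient Method for Monotone Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Tang and Wang's convergence theorem for the interior projected-like subgradient method in $\mathbb{R}^n$. The hypotheses are theirs: a solvable mixed variational inequality with a maximal monotone operator, boundedness conditions on the operator and the subdifferential, and normalized diminishing steps. The weighted averages of the iterates are then bounded and cluster only at solutions, and they converge if the induced proximal distance is a positive multiple of the squared Euclidean distance. The proof averages the operator values together with the iterates. This produces the vector that certifies a solution, so no sum theorem for monotone operators, Minty lemma, or minimax theorem is needed.

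## 1. Introduction

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm of $\mathbb{R}^n$. The data are a nonempty closed convex set $X\subset\mathbb{R}^n$, a set-valued map $F:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$, and a proper lower semicontinuous convex function $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$. The mixed variational inequality (MVI) asks for $x^*\in X$ and $u^*\in F(x^*)$ with

$$\langle u^*,\xi-x^*\rangle+f(\xi)-f(x^*)\ge 0,\quad\forall \xi\in X. \tag{1}$$

We write SOL(MVI) for the set of such points $x^*$ and call $u^*$ a *certificate* for $x^*$. The case $f=0$ is the usual set-valued variational inequality.

For $f=0$, the convergence of weighted averages of projected forward steps goes back to Bruck [1]; see also Passty [2] and the survey [3]. Auslender and Teboulle [4] replaced the Euclidean projection by a projection-like map built from the proximal distances of [5]. Tang and Wang [6, Theorem 15] extended their result to (MVI), and that is the theorem reproved here.

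The proof in [6] first shows that a cluster point $z$ of the averages satisfies the Minty inequality

$$\langle w,z-\xi\rangle+f(z)-f(\xi)\le0,\quad\forall\xi\in X,\ \forall w\in F(\xi). \tag{2}$$

This inequality supplies no candidate for a certificate. One is obtained from the maximal monotonicity of $F+\partial(f+\delta_X)$, where $\delta_X$ is the indicator function of $X$. That fact rests on the maximality of subdifferentials and on Rockafellar's sum theorem [7], whose qualification condition must be checked. For uniqueness of the cluster point, [6] refers to [1, 4].

The uniqueness step can be shortened by Passty's argument [2], but this leaves the passage from (2) to (1). Related papers make that passage by citing a set-valued Minty lemma [8, Lemma 2.5], or by assuming that a sum or an extended sum is maximal monotone [9–11].

The purpose of this paper is to remove that passage. We average the operator values with the same weights as the iterates, and we let the point at which monotonicity is tested differ from the comparison point $\xi$. In the limit this gives an inequality with two independent test points, from which (1) follows by two substitutions.

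The ingredients have precedents. Larsson, Patriksson, and Strömberg [12] averaged subgradients to certify optimality in convex minimization. Joint averages of points and operator values occur in the transportation formula of Burachik, Sagastizábal, and Svaiter [13] and in Monteiro and Svaiter's analysis of the hybrid proximal extragradient method [14]. These are the closest relatives of our argument. The affine lower bound we use is the one behind Fitzpatrick's function [15], and Bauschke [16] and Svaiter [17] worked with primal-dual pairs to avoid maximality of a sum in other splitting methods. The one-step estimate is the standard one of [4, 6], and the uniqueness argument is Passty's; both are proved in full below. Our contribution is to use joint averaging to prove the theorem of [6] with no property of $F$ beyond its stated hypotheses.

## 2. Preliminaries

*Definition 1.* Write $\operatorname{Gph}F=\{(x,u):u\in F(x)\}$. The map $F$ is *monotone* if $\langle u-w,x-y\rangle\ge0$ for all $(x,u),(y,w)\in\operatorname{Gph}F$. It is *maximal monotone* if, in addition, no monotone map has a strictly larger graph.

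*Remark 2.* If $F$ is maximal monotone and $z,u\in\mathbb{R}^n$, then

$$\langle u-w,z-y\rangle\ge0\ \text{ for all }(y,w)\in\operatorname{Gph}F\quad\Longrightarrow\quad u\in F(z), \tag{3}$$

because adjoining $(z,u)$ to the graph preserves monotonicity.

As in [4, 6], the feasible set has the form $X=\bar C\cap V$, where $C$ is open and convex, $V$ is an affine subspace, and $C\cap V\ne\emptyset$. Since $C$ is open, $C\cap V$ lies in the relative interior $\operatorname{ri}(X)$.

*Definition 3* (see [5, 6]). A function $d:\mathbb{R}^n\times\mathbb{R}^n\to[0,+\infty]$ is a *proximal distance* with modulus $\sigma>0$ if, for every $y\in C\cap V$:

- (d₁) $d(\cdot,y)$ is proper, lower semicontinuous, convex, and $C^1$ on $C\cap V$, with $d(y,y)=0$ and $\nabla_1d(y,y)=0$;
- (d₂) $\operatorname{dom}d(\cdot,y)\subset\bar C$ and $\operatorname{dom}\partial_1d(\cdot,y)=C$;
- (d₃) for all $x,x'\in C\cap V$,

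$$\langle\nabla_1d(x',y)-\nabla_1d(x,y),x'-x\rangle\ge\sigma\|x'-x\|^2. \tag{4}$$

The subscript 1 refers to the first variable. Any norm is allowed in (4) in [6]. Since all norms on $\mathbb{R}^n$ are equivalent, using the Euclidean one only changes $\sigma$.

*Definition 4.* For $g\in\mathbb{R}^n$ and $x\in C\cap V$, the *projected-like map* is

$$p(g,x)=\operatorname*{argmin}_{\xi\in V}\{\langle g,\xi\rangle+d(\xi,x)\}. \tag{5}$$

*Remark 5.* The minimizer in (5) exists, is unique, and belongs to $C\cap V$ [5, proof of Proposition 2.1]. This fact makes the algorithm well defined, and it is the only result quoted in our proofs. Put $x'=p(g,x)$. For $\xi\in V$ and small $|t|$, the point $x'+t(\xi-x')$ stays in $C\cap V$. Differentiating the objective along this line at $t=0$ gives

$$\langle g,x'-\xi\rangle=\langle\nabla_1d(x',x),\xi-x'\rangle,\quad\forall\xi\in V. \tag{6}$$

*Definition 6* (see [5, 6]). Let $d$ be a proximal distance, and let $H:\mathbb{R}^n\times\mathbb{R}^n\to[0,+\infty]$ be finite on $\bar C\times C$. We call $H$ an *induced proximal distance*, and write $(d,H)\in\mathcal F_+(\bar C)$, if the following hold for every $\xi\in\bar C$:

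- (i) for all $x,x'\in C$, we have $H(x,x)=0$ and

$$\langle\nabla_1d(x',x),\xi-x'\rangle\le H(\xi,x)-H(\xi,x'); \tag{7}$$

- (ii) $H(\xi,x)\to+\infty$ as $\|x\|\to\infty$ with $x\in C$;
- (iii) a bounded sequence $\{y^k\}\subset C$ converges to $\xi$ if and only if $H(\xi,y^k)\to0$.

Property (iii) is included to match [6] and will not be used.

## 3. Convergence of the Interior Projected-Like Subgradient Method

The hypotheses and the algorithm are those of [6].

**Assumption A.**

- (A₁) $\mathrm{SOL(MVI)}\ne\emptyset$.
- (A₂) $F$ is maximal monotone, and $F(x)\ne\emptyset$ for all $x\in X$.
- (A₃) $F$ maps bounded subsets of $\operatorname{ri}(X)$ to bounded sets.
- (A₄) The proper lower semicontinuous convex function $f$ is finite on $X$.
- (A₅) $\partial f(x)\neq\emptyset$ for all $x\in X$, and $\partial f$ maps bounded subsets of $\operatorname{ri}(X)$ to bounded sets.

**Algorithm 7.** *Initialization.* Choose $x^1\in C\cap V$.

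*Iteration Step.* Select $u^k\in F(x^k)$, $v^k\in\partial f(x^k)$, and $\lambda_k>0$, and put

$$x^{k+1}=p\big(\lambda_k(u^k+v^k),x^k\big). \tag{8}$$

**Assumption B.** The steps have the form $\lambda_k=\theta_k\mu_k$, where

$$\theta_k>0,\qquad\sum_{k=1}^\infty\theta_k=+\infty,\qquad\sum_{k=1}^\infty\theta_k^2<+\infty, \tag{9}$$

and the factors $\mu_k$ satisfy two conditions:

- (B₁) if $\{u^k\}$ and $\{v^k\}$ are bounded, then $\mu_k\ge\mu_*$ for some $\mu_*>0$ and all $k$;
- (B₂) $\mu_k\|u^k+v^k\|\le L$ for some $L>0$ and all $k$.

We begin with the one-step estimate. As in [3], the summable errors are absorbed by adding their tail to the distance. For $\xi\in X$, set

$$h_k(\xi)=H(\xi,x^k)+\frac{L^2}{\sigma}\sum_{j=k}^\infty\theta_j^2\in[0,+\infty). \tag{10}$$

**Lemma 8.** *Let $(d,H)\in\mathcal F_+(\bar C)$ and let Assumptions A and B hold. Then the sequences of Algorithm 7 satisfy, for all $\xi\in X$ and $k\ge1$,*

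$$\lambda_k\big[\langle u^k,x^k-\xi\rangle+f(x^k)-f(\xi)\big]\le h_k(\xi)-h_{k+1}(\xi). \tag{11}$$

*Proof.* Put $g=\lambda_k(u^k+v^k)$, so that $\|g\|\le L\theta_k$ by (B₂). By (6) and (7),

$$\langle g,x^{k+1}-\xi\rangle\le H(\xi,x^k)-H(\xi,x^{k+1}). \tag{12}$$

Using (6) with $x^k$ in place of $\xi$, and then (4) with $\nabla_1d(x^k,x^k)=0$, we get

$$\langle g,x^k-x^{k+1}\rangle=\langle\nabla_1d(x^{k+1},x^k),x^{k+1}-x^k\rangle\ge\sigma\|x^k-x^{k+1}\|^2.$$

The Cauchy–Schwarz inequality gives $\|x^k-x^{k+1}\|\le\|g\|/\sigma$, and hence

$$\langle g,x^k-x^{k+1}\rangle\le L^2\theta_k^2/\sigma. \tag{13}$$

Add (12) and (13), and use $f(x^k)-f(\xi)\le\langle v^k,x^k-\xi\rangle$. $\square$

The next result is Theorem 15 of [6], with an added assertion about certificates.

**Theorem 9.** *Let $(d,H)\in\mathcal F_+(\bar C)$ and let Assumptions A and B hold. For the sequences of Algorithm 7, define*

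$$s_l=\sum_{k=1}^l\lambda_k,\qquad z^l=\frac1{s_l}\sum_{k=1}^l\lambda_kx^k,\qquad\bar u^l=\frac1{s_l}\sum_{k=1}^l\lambda_ku^k. \tag{14}$$

*(a) The sequences $\{x^l\}$, $\{z^l\}$, and $\{\bar u^l\}$ are bounded.*

*(b) Every cluster point of $\{z^l\}$ solves (MVI). Moreover, if $(z,u)$ is a cluster point of $\{(z^l,\bar u^l)\}$, then $u$ is a certificate for $z$.*

*(c) If $H(x,y)=\nu\|x-y\|^2$ for some $\nu>0$, then $\{z^l\}$ converges to a solution of (MVI).*

*Proof.* Each assertion takes one step.

*Step 1.* Let $x^*$ be any solution, with certificate $u^*$. By monotonicity and (1),

$$\langle u^k,x^k-x^*\rangle+f(x^k)-f(x^*)\ge\langle u^*,x^k-x^*\rangle+f(x^k)-f(x^*)\ge0.$$

So the nonnegative sequence $\{h_k(x^*)\}$ is nonincreasing, by (11). Since the tail in (10) tends to zero,

$$\{H(x^*,x^k)\}\text{ has a finite limit for every }x^*\in\mathrm{SOL(MVI)}. \tag{15}$$

By (A₁) and Definition 6(ii), $\{x^k\}$ is bounded. It lies in $\operatorname{ri}(X)$, so $\{u^k\}$ and $\{v^k\}$ are bounded by (A₃) and (A₅). Averages of bounded sequences are bounded, which proves (a). Also, (B₁) and (9) give $s_l\ge\mu_*\sum_{k=1}^l\theta_k\to\infty$.

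*Step 2.* Take any $\xi\in X$ and, independently, any $(y,w)\in\operatorname{Gph}F$. Monotonicity gives $\langle u^k,x^k-y\rangle\ge\langle w,x^k-y\rangle$, that is,

$$\langle u^k,x^k-\xi\rangle\ge\langle w,x^k-y\rangle+\langle u^k,y-\xi\rangle.$$

The right side is affine in the pair $(x^k,u^k)$. Insert this bound into (11), sum over $k=1,\dots,l$, and divide by $s_l$. Since $f$ is convex and $h_{l+1}(\xi)\ge0$,

$$\langle w,z^l-y\rangle+\langle\bar u^l,y-\xi\rangle+f(z^l)-f(\xi)\le\frac{h_1(\xi)}{s_l}. \tag{16}$$

Let $(z,u)$ be a cluster point of $\{(z^l,\bar u^l)\}$. Every cluster point $z$ of $\{z^l\}$ occurs in such a pair, because $\{\bar u^l\}$ is bounded. As $X$ is closed and convex, $z\in X$, and so $f(z)$ is finite. Passing to the limit in (16) along a subsequence, and using the lower semicontinuity of $f$, we obtain

$$\langle w,z-y\rangle+\langle u,y-\xi\rangle+f(z)-f(\xi)\le0,\quad\forall\xi\in X,\ \forall(y,w)\in\operatorname{Gph}F. \tag{17}$$

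First take $\xi=z$. Then (17) says that $\langle u-w,z-y\rangle\ge0$ for all $(y,w)\in\operatorname{Gph}F$, so $u\in F(z)$ by (3). We may therefore take $(y,w)=(z,u)$ in (17), which gives

$$\langle u,\xi-z\rangle+f(\xi)-f(z)\ge0,\quad\forall\xi\in X.$$

This proves (b).

*Step 3.* Suppose that $H(x,y)=\nu\|x-y\|^2$, and let $z,z'$ be cluster points of $\{z^l\}$. Both are solutions by (b). Hence, by (15), the sequence

$$H(z',x^k)-H(z,x^k)=2\nu\langle z-z',x^k\rangle+\nu\big(\|z'\|^2-\|z\|^2\big)$$

converges, and so $\langle z-z',x^k\rangle$ tends to some number $c$. Since $s_l\to\infty$, its weighted averages $\langle z-z',z^l\rangle$ also tend to $c$. Thus $\langle z-z',z\rangle=c=\langle z-z',z'\rangle$, which forces $z=z'$. The bounded sequence $\{z^l\}$ has a single cluster point, and (c) follows. $\square$

*Remark 10.* Assumption (A₃) and the boundedness part of (A₅) were used only to bound $\{u^k\}$ and $\{v^k\}$. Theorem 9 therefore remains true if they are replaced by the hypothesis that these two sequences are bounded.

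*Remark 11.* The Minty inequality (2) is the case $y=\xi$ of (17). This choice cancels the term containing $u$, which is why the proof in [6] has to recover a certificate from the maximality of $F+\partial(f+\delta_X)$. That maximality does hold under Assumption A: a maximal monotone operator on $\mathbb{R}^n$ has nonempty bounded values only in the interior of its domain, so (A₃) supplies the qualification condition of [7]. However, the reason stated in [6], that $F$ has nonempty values on $X$, is not sufficient by itself. The following example, which is not needed for Theorem 9, shows that without (A₃) a point satisfying (2) need not be a solution. By contrast, the deduction of (1) from (17) requires no qualification.

*Example 12.* Let $X=[0,\infty)\times\{0\}\subset\mathbb{R}^2$ and $f=0$. The map $T(s,t)=(-t/s,\log s)$ is monotone on the convex set $\{s>0,\ t\ge0\}$, since the symmetric part of its Jacobian is $\operatorname{diag}(t/s^2,0)$. Restrict $T$ to

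$$D=\{(s,t):s>0,\ t\ge0,\ t(1-\log s)\le s\},$$

and assign the value $(-1,0)$ to the origin. The resulting map is monotone, because $\langle T(s,t)-(-1,0),(s,t)\rangle=s-t(1-\log s)\ge0$ on $D$. Let $F$ be a maximal monotone extension of it.

Then $F$ has nonempty values on $X$, and each $(s,0)$ with $s>0$ is a solution with certificate $(0,\log s)$. These points satisfy (2) by monotonicity, and hence so does their limit $(0,0)$. A certificate $(a,b)$ for the origin would have $a\ge0$, and monotonicity would give

$$0\le\langle T(s,t)-(a,b),(s,t)\rangle\le t(\log s-1-b),\quad\forall(s,t)\in D.$$

This fails for $t=s/(1-\log s)$ and small $s>0$. So the origin is not a solution.

Finally, (16) also contains the estimate of [6, Theorem 20] for the gap function

$$\gamma(z)=\sup\{\langle w,z-\xi\rangle+f(z)-f(\xi):\xi\in X,\ w\in F(\xi)\}.$$

**Theorem 13.** *Let $(d,H)\in\mathcal F_+(\bar C)$, let Assumptions A and B hold, and suppose that $V_H=\sup_{\xi\in X}H(\xi,x^1)$ is finite. Then the averages (14) satisfy*

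$$\gamma(z^l)\le\frac{V_H+\sigma^{-1}L^2\sum_{k=1}^\infty\theta_k^2}{\mu_*\sum_{k=1}^l\theta_k},\quad\forall l\ge1. \tag{18}$$

*Proof.* Put $y=\xi$ in (16), use $s_l\ge\mu_*\sum_{k=1}^l\theta_k$, and take the supremum over $\xi\in X$ and $w\in F(\xi)$. $\square$

## References

[1] R. E. Bruck Jr., "On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 61, no. 1, pp. 159–164, 1977.

[2] G. B. Passty, "Ergodic convergence to a zero of the sum of monotone operators in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 72, no. 2, pp. 383–390, 1979.

[3] J. Peypouquet and S. Sorin, "Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time," *Journal of Convex Analysis*, vol. 17, no. 3-4, pp. 1113–1163, 2010.

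[4] A. Auslender and M. Teboulle, "Projected subgradient methods with non-Euclidean distances for non-differentiable convex minimization and variational inequalities," *Mathematical Programming*, vol. 120, no. 1, pp. 27–48, 2009.

[5] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM Journal on Optimization*, vol. 16, no. 3, pp. 697–725, 2006.

[6] G.-J. Tang and X. Wang, "An interior projected-like subgradient method for mixed variational inequalities," *Journal of Applied Mathematics*, vol. 2014, Article ID 607509, 7 pages, 2014.

[7] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, vol. 149, pp. 75–88, 1970.

[8] J. Y. Bello Cruz and R. Díaz Millán, "A relaxed-projection splitting algorithm for variational inequalities in Hilbert spaces," arXiv:1312.3921.

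[9] M. Lassonde and L. Nagesseur, "Extended forward-backward algorithm," arXiv:1212.0523.

[10] R. Díaz Millán, "A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence," arXiv:2606.17640, 2026.

[11] S. Qu, J. Peypouquet, and M. Staudigl, "Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization," arXiv:2607.09495, 2026.

[12] T. Larsson, M. Patriksson, and A.-B. Strömberg, "Ergodic convergence in subgradient optimization," *Optimization Methods and Software*, vol. 9, pp. 93–120, 1998.

[13] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-enlargements of maximal monotone operators: theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 25–43, Kluwer, Dordrecht, 1999.

[14] R. D. C. Monteiro and B. F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM Journal on Optimization*, vol. 20, no. 6, pp. 2755–2787, 2010.

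[15] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[16] H. H. Bauschke, "A note on the paper by Eckstein and Svaiter on 'General projective splitting methods for sums of maximal monotone operators'," *SIAM Journal on Control and Optimization*, vol. 48, no. 4, pp. 2513–2515, 2009.

[17] B. F. Svaiter, "On weak convergence of the Douglas–Rachford method," *SIAM Journal on Control and Optimization*, vol. 49, no. 1, pp. 280–287, 2011.
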